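# Two Brightness Thresholds for the Quantum Extended Kalman Filter in a Kerr Cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum extended Kalman filter (quantum EKF) replaces the conditional state of a monitored system by a Gaussian state. We ask how bright a Kerr cavity can be before this replacement fails. We consider one undriven mode with Kerr constant $\chi$ and damping rate $\gamma$, prepared in a coherent state with mean photon number $n$ and observed by ideal homodyne detection for a fixed number of lifetimes. We assume that $\chi/\gamma$ is small and $\chi n/\gamma$ is large.

The largest mean infidelity of the quantum EKF over time is shown to have exact order $\min\{1,n(\chi/\gamma)^2\}$, and no Gaussian filter has a better order. This first failure is transient. At each fixed positive time the quantum EKF remains asymptotically exact up to $n\sim(\gamma/\chi)^3$, within a logarithmic factor. At that second threshold the conditional state is asymptotically a cubic phase state, and far above it the fidelity with every Gaussian state tends to zero. In contrast, a four-variable filter linearized in number and phase has mean infidelity $O(\chi/\gamma)$, with no upper limit on $n$.

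## 1. Introduction

Real-time control of a quantum system requires a fast approximation of its stochastic master equation (SME) [1]. Emzir, Woolley and Petersen [2] proposed the quantum EKF, which applies the quantum Kalman filter [3] to a linearization about the current estimate. They bounded its quadratic estimation error up to an exit time, assuming bounds on the Riccati solution. Their first example consists of Kerr modes under homodyne detection. In simulations with at most 32 basis states per mode, the error depends only weakly on the initial coherent amplitude.

Large amplitudes are where the SME is most expensive, so it is natural to ask whether the filter remains reliable there. We answer this for one mode, measuring the error by the infidelity between the filter's Gaussian state and the conditional state. The record reveals the Kerr frequency shift, and hence the photon number. The state therefore narrows in number and spreads along a circle, whose curvature eventually matters.

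The closest earlier work is by Verstraelen and Wouters [4]. They introduced number-phase Gaussian trajectories and tested them numerically on a decaying Kerr cavity. They also observed that their criterion for a narrow phase distribution did not ensure an accurate Gaussian approximation in the quadratures. The idea behind our second filter is theirs.

Crescent states and cubic phase gates produced by the Kerr effect are known [5, 6]. Raza *et al.* [7] studied the *unconditional* state by mean-field analysis and simulation. They found short-time Wigner negativity unless $\gamma$ dominates $\chi\sqrt n$, which is the scale of our first threshold. The rigorous Gaussian-mixture approximations of [8] also concern unconditional states. Emerson [9] gives obstructions to exact finite-dimensional filters, together with numerical approximations for the Kerr oscillator. We know of no earlier proof of either threshold for the conditional state, or of a filter for this system with an error bound uniform in $n$.

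The main difficulty is that the squeezing, the gain and the rotation frequency all diverge with $\chi n$. We first average the Riccati equation over the fast rotation. We then replace the Lyapunov operator of [2] by a finite-rank function of it, built from moving Hermite functions as in [10]. This controls the fidelity without assumptions on the tails of the true state.

Section 2 defines the filters. Section 3 states and proves the results. Section 4 gives examples, and Section 5 concludes.

### 1.1. Notation

We set $\hbar=\gamma=1$, so that $\chi$ stands for $\chi/\gamma$. We fix $T\ge1$ and put
$$g=4\chi n,\qquad n_t=ne^{-t}.$$
Constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $T$. For nonzero vectors, let
$$\mathcal I(\phi,\psi)=1-\frac{|\langle\phi,\psi\rangle|^2}{\|\phi\|^2\|\psi\|^2},\qquad \mathcal N(\psi)=\inf_{G\text{ Gaussian}}\mathcal I(G,\psi).$$
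The function $\sqrt{\mathcal I}$ is a metric on rays. Mixed Gaussian states are mixtures of pure ones, so $\mathcal N$ bounds their infidelity from below as well.

## 2. Preliminary

Let $N=a^\dagger a$ and $H=\chi N(N-1)$, with coupling operator $a$. The conditional state is $\psi_t=\check\psi_t/\|\check\psi_t\|$, where
$$d\check\psi=(-iH-\tfrac12N)\check\psi\,dt+a\check\psi\,dy\tag{1}$$
and $\check\psi_0$ is the coherent state of amplitude $\sqrt n$. The physical law $\mathbb P$ of the record $y$ has density $\|\check\psi_T\|^2$ with respect to Wiener measure [1]. We write $\mathbb E$ for its expectation.

Equation (1) preserves each truncated Fock space. There it conserves the mean square norm and does not increase that of $N^k\check\psi$. It therefore extends to our initial state, with all moments finite.

**Assumption 2.1.** Throughout, $0<\chi\le\chi_0$ and $g\ge g_0$, where $\chi_0$ is sufficiently small and $g_0$ is sufficiently large, depending only on $T$.

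For $\beta=\sqrt m\,e^{i\theta}$, put $c=a-\beta$, and define the radial and tangential quadratures by $x+ip=\sqrt2e^{-i\theta}c$. For $\operatorname{Re}Z>0$, let $G(m,\theta,Z)$ be the Gaussian state annihilated by $Zx+ip$. Its covariance in $(x,p)$ is
$$P(Z)=\frac1{2\operatorname{Re}Z}\begin{pmatrix}1&-\operatorname{Im}Z\\-\operatorname{Im}Z&|Z|^2\end{pmatrix}.$$
The variance of $a+a^\dagger$ in this state is
$$\kappa(\theta,Z)=\frac{1+|Z|^2+\operatorname{Re}[e^{2i\theta}(1-Z)(1+Z^*)]}{2\operatorname{Re}Z}.$$
We also define
$$K_1=\frac{\operatorname{Re}[e^{i\theta}(1-Z)]}{\operatorname{Re}Z},\qquad K_2=\frac{\operatorname{Im}[e^{i\theta}Z^*(1-Z)]}{\operatorname{Re}Z},$$
$$R(m,\theta,Z)=4i\chi m+\tfrac12(1-Z^2)+\tfrac12e^{2i\theta}(1-Z)^2.$$
Note that $ZK_1+iK_2=e^{i\theta}(1-Z)$. Each filter below uses its own innovation $d\nu=dy-2\operatorname{Re}\beta\,dt$ and starts from $(m,\theta,Z)=(n,0,1)$.

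**Definition 2.1** ([2]). The *quantum EKF*, with $\hat{\mathbf x}=\sqrt2(\operatorname{Re}\beta,\operatorname{Im}\beta)^\top$, is
$$d\hat{\mathbf x}=\mathbf f\,dt+\mathbf K\,d\nu,\qquad \dot{\mathbf P}=\mathbf{FP}+\mathbf{PF}^\top+\tfrac12\mathbf I-\mathbf{KK}^\top,\qquad \mathbf K=\sqrt2(\mathbf P-\tfrac12\mathbf I)(1,0)^\top.$$
Here $\mathbf f$ is the vector field $\dot\beta=-\beta/2-2i\chi(|\beta|^2-1)\beta$, and $\mathbf F$ is its Jacobian, as in the general construction of [2]. We write $G_t$ for the Gaussian state with this mean and covariance.

This is the quantum Kalman filter for the quadratic Taylor polynomial at $\beta_t$ of the Weyl symbol $\chi[(|a|^2-1)^2-\frac12]$ of $H$. In particular, $G_t$ is pure and solves the normalized stochastic Schrödinger equation of that linear system, driven by $\nu$ [3]. While $\beta\neq0$, we have $G_t=G(m,\theta,Z)$ with
$$\begin{aligned}
dm&=-m\,dt+\sqrt mK_1\,d\nu+\tfrac14(K_1^2+K_2^2)\,dt,\\
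d\theta&=-2\chi(m-1)\,dt+d\vartheta,\qquad d\vartheta=\frac{K_2}{2\sqrt m}\,d\nu-\frac{K_1K_2}{4m}\,dt,\\
dZ&=R\,dt-i(Z^2-1)\,d\vartheta-Z(Z^2-1)(d\vartheta)^2.
\end{aligned}\tag{2}$$
The first two lines follow from Itô's formula, since the noise in $d\beta$ is $\frac12e^{i\theta}(K_1+iK_2)d\nu$. In a frame rotating at rate $-2\chi(m-1)$, the Riccati equation reads $\dot Z=R$. The remaining rotation multiplies $(Z-1)/(Z+1)$ by $e^{-2i\,d\vartheta}$, which gives the third line.

**Definition 2.2.** The *number-phase filter* is
$$\begin{aligned}
dm&=-m\,dt+\sqrt mK_1\,d\nu,\\
d\theta&=-\chi(2m-1)\,dt+\frac{K_2}{2\sqrt m}\,d\nu,\\
dZ&=R\,dt+\frac{ZK_1}{\sqrt m}\,d\nu.
\end{aligned}\tag{3}$$
Its state is $\phi_t\propto\sum_{j\ge0}\exp[i\theta j-Z(j-m)^2/(4m)]\,|j\rangle$.

For this filter, $\Omega=Z/(2m)$ is differentiable in time, with
$$\dot\Omega=\Omega+R/(2m).\tag{4}$$
If either filter ceases to exist, its infidelity is counted as one from then on.

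The first lemma describes the excited states that move with a Kalman filter.

**Lemma 2.1.** *Let $c_1$ be linear, and let $H_0$ be self-adjoint of degree at most two, in a canonical pair. Their coefficients may be adapted. Put $\mathcal A_0=-iH_0-\frac12c_1^\dagger c_1$. Let $U_t$ be a displacement with Itô parameters and phase, times a Gaussian unitary that is differentiable in time. Put $\phi_k=U_t|k\rangle$ and write $d\phi_k=X_kdt+Y_kd\nu$. If $X_0=\mathcal A_0\phi_0$ and $Y_0=c_1\phi_0$, then*
$$Y_k+c_1^\dagger\phi_k=\ell^*\sqrt{k+1}\,\phi_{k+1},\qquad X_k+\mathcal A_0^\dagger\phi_k+c_1^\dagger Y_k=k(i\omega-\tfrac12|\ell|^2)\phi_k,$$
*where $\omega$ is real and $|\ell|=\|(c_1+c_1^\dagger)\phi_0\|$.*

*Proof.* We have $dU=[-iA_1d\nu-(iA_2+\frac12A_1^2)dt]U$, with $A_1,A_2$ self-adjoint of degrees at most one and two. Put $\Lambda=c_1+iA_1$. The two left sides are $\Lambda^\dagger\phi_k$ and $(iW-\frac12\Lambda^\dagger\Lambda)\phi_k$, where
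$$W=H_0-A_2-\tfrac12(c_1^\dagger A_1+A_1c_1).$$
The hypotheses give $\Lambda\phi_0=0$ and show that the second left side vanishes for $k=0$. Hence $W\phi_0=0$. Let $b$ be the lowering operator of the basis $\phi_k$. The degrees of $\Lambda$ and $W$, with $W=W^\dagger$, force $\Lambda=\ell b$ and $W=\omega b^\dagger b$. Finally, $\Lambda+\Lambda^\dagger=c_1+c_1^\dagger$. ∎

The *cubic phase state* of cubicity $\varepsilon\geq0$ is $\Gamma(\varepsilon)=e^{i\varepsilon q^3}|0\rangle$, where $q=(a+a^\dagger)/\sqrt2$.

**Lemma 2.2.** *We have $\mathcal N(\Gamma(\varepsilon))\asymp\min\{1,\varepsilon^2\}$. Moreover, $\mathcal N(\Gamma(\varepsilon))\to1$ as $\varepsilon\to\infty$.*

*Proof.* Comparison with the vacuum gives the upper bound.

For small $\varepsilon$, a Gaussian vector within $O(\varepsilon)$ of the vacuum is proportional to $\exp(\lambda_1a^\dagger+\lambda_2a^{\dagger2})|0\rangle$ with $\lambda_1,\lambda_2=O(\varepsilon)$. Its $|3\rangle$ component is therefore $O(\varepsilon^2)$. That of $\Gamma(\varepsilon)$ is $i\sqrt3\varepsilon/2+O(\varepsilon^2)$, which gives the lower bound near zero. On compact subsets of $(0,\infty)$, the lower bound follows by continuity, since the Gaussian rays form a closed set that does not contain $\Gamma(\varepsilon)$.

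The overlap of $\Gamma(\varepsilon)$ with a normalized Gaussian of position width $\sigma$ is $O(\sigma^{1/2})$. It is also an integral whose amplitude is unimodal of height $O(\sigma^{-1/2})$ and whose phase has third derivative $6\varepsilon$. Van der Corput's lemma [11] bounds such an integral by $C\varepsilon^{-1/3}$ times the height. Multiplying the two bounds shows that the squared overlap is $O(\varepsilon^{-1/3})$. ∎

## 3. Main Statement

### 3.1. The two thresholds

**Theorem 3.1.** *Under Assumption 2.1, the quantum EKF has the following properties.*

*(i) Over the whole observation interval,*
$$\min\{1,\chi^2n\}\lesssim\sup_{t\le T}\mathbb E\,\mathcal N(\psi_t)\le\sup_{t\le T}\mathbb E\,\mathcal I(G_t,\psi_t)\lesssim\min\{1,\chi^2n\}.$$

*(ii) Fix $t\in(0,T]$, and let $\chi\to0$ and $\chi n\to\infty$.*

- *If $\chi^3n(\log n)^{16}\to0$, then $\mathbb E\,\mathcal I(G_t,\psi_t)\to0$.*
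- *$\mathbb E\,\mathcal N(\psi_t)\to0$ if and only if $\chi^3n\to0$.*
- *If $\chi^3n\to\infty$, then $\mathbb E\,\mathcal N(\psi_t)\to1$.*

**Theorem 3.2.** *Under Assumption 2.1, with no upper bound on $n$, the number-phase filter satisfies*
$$\sup_{t\le T}\mathbb E\,\mathcal I(\phi_t,\psi_t)\lesssim\chi.$$

**Theorem 3.3.** *Let $\chi\to0$ and $\chi n\to\infty$. In each case below there are a Gaussian unitary $U_t$ and a cubicity $\varepsilon_t$, computed from (3), such that $\mathcal I(U_t\Gamma(\varepsilon_t),\psi_t)\to0$ and $\varepsilon_t/\bar\varepsilon\to1$ in probability.*

*(i) The time $t\in(0,T]$ is fixed, and*
$$\bar\varepsilon=\frac{2\sqrt2}{3}\,(\chi^3n_t)^{1/4}.$$

*(ii) The time is $t=rg^{-2/3}$ with $r>0$ fixed, $\chi^2n$ is bounded, and*
$$\bar\varepsilon=\frac43\,\chi\sqrt n\left(\frac{3r^2}{6+r^3}\right)^{3/2}.$$

The rest of this section proves these theorems.

### 3.2. Analysis of the Riccati equation

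Let $\Delta(Z,Z')=|Z-Z'|^2/(\operatorname{Re}Z\operatorname{Re}Z')$. The matrix $P(Z)^{-1}P(Z')$ has determinant one and trace $2+\Delta$. Hence
$$P(Z')\le(2+\Delta)P(Z),\tag{5}$$
and the eigenvalues of that matrix tend to one as $\Delta\to0$.

Direct calculation gives
$$\operatorname{Re}\partial_ZR-\frac{\operatorname{Re}R}{\operatorname{Re}Z}=-\kappa.\tag{6}$$
Since $R$ is quadratic in $Z$, two solutions of $\dot Z=R$ with the same $m,\theta$ therefore satisfy
$$\dot\Delta=-[\kappa(\theta,Z)+\kappa(\theta,Z')]\,\Delta.\tag{7}$$
The same identities hold when the terms containing $e^{2i\theta}$ are deleted from $R$ and $\kappa$.

Define the deterministic functions $z=u+iv$, $w$ and $s$ by
$$\dot z=ige^{-t}+\tfrac12(1-z^2),\quad z_0=1,\qquad w=\frac{1+|z|^2}{2u},\qquad s=g^{-1}+\min\{t,g^{-1/2}\}.$$

**Lemma 3.1.** *On $[0,T]$, we have $u\asymp1+g^2s^3$ and $|z|\asymp gs$. Consequently,*
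$$1\le u\le|z|\le2w,\qquad w\lesssim\min\{s^{-1},g^{2/3}\},$$
$$\int_0^T\frac wu\,dt\lesssim1,\qquad\int_0^Tw^2dt\lesssim g,\qquad\int_0^Tw^4dt\lesssim g^2.\tag{8}$$
*As $g\to\infty$, the variance $P_{22}(z_t)$ is asymptotic to $\sqrt{ge^{-t}}$ at fixed $t>0$, and to $3r^2g^{2/3}/(6+r^3)$ at $t=rg^{-2/3}$.*

*Proof.* The equations are
$$\dot v=ge^{-t}-uv,\qquad\dot u=-\tfrac12(u+1)(u-1)+\tfrac12v^2.$$
They give $0\le v\le gt$ and $1\le u\le1+g^2t^3/6$.

For $t\le g^{-1/2}$, the integral $\int_0^tu$ is bounded. Variation of constants then gives $v\asymp gt$ and $u-1\asymp g^2t^3$. For $t=rg^{-2/3}$ that integral tends to zero, so $v\sim gt$ and $u\to1+r^3/6$.

For later times, compare with $z^\circ=(1+i)\sqrt{ge^{-t}}$. It solves the equation with residual $O(\operatorname{Re}z^\circ)$. By the averaged form of (7), $\Delta=\Delta(z,z^\circ)$ satisfies
$$\dot\Delta\le-C^{-1}\sqrt g\,\Delta+C(1+\Delta).$$
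It is bounded at $t=g^{-1/2}$. Hence it stays bounded, and it tends to zero at fixed $t>0$. The remaining bounds follow from $w\asymp g^2s^2/(1+g^2s^3)$. ∎

We treat both filters together, using the following error rates.

| Filter | $\rho_t$ | $\eta$ |
|---|---|---|
| Quantum EKF | $w^4/n+\chi^2nw/u$ | $\chi^2n$ |
| Number-phase | $w^2/n$ | $\chi$ |

In both cases $\chi\le\eta$, and (8) gives $\int_0^T\rho\,dt\lesssim\eta$. To prove that the mean infidelity is $O(\eta)$, we may assume $\eta\le\chi_0$.

Put $J_t=\int_0^te^{2i\theta}dt'$. Let $\mathcal E$ be the event that one of the equalities
$$|m-n_t|=ng^{-1/2},\qquad g|J|=C_J,\qquad\Delta(Z,z)=1\tag{9}$$
occurs by time $T$, where the constant $C_J$ is chosen below. Let $\tau$ be the first such time, or $T$ if there is none. Up to $\tau$,
$$m\asymp n,\quad\operatorname{Re}Z\asymp u,\quad|Z|\asymp|z|,\quad|K_1|\lesssim|z|/u,\quad|K_2|+\kappa\lesssim w.\tag{10}$$

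Let $\mathcal L$ solve $d\mathcal L=\mathcal L(\beta\,dy-\frac12|\beta|^2dt)$ with $\mathcal L_0=1$. Let $\mathbb Q$ have density $|\mathcal L_\tau|^2$ with respect to Wiener measure. By Girsanov's theorem, $\nu$ is a $\mathbb Q$-Brownian motion up to $\tau$.

**Lemma 3.2.** *For either filter, $\mathbb Q(\mathcal E)\lesssim\eta$, and*
$$\int_{t_1}^{t_2}\kappa\,dt\ge\frac13\int_{t_1}^{t_2}w\,dt-C\qquad(t_1\le t_2\le\tau).\tag{11}$$
*Moreover, $\sup_{t\le\tau}\Delta(Z,z)\to0$ in $\mathbb Q$-probability as $g\to\infty$ and $\eta\to0$.*

*Proof.* All processes are stopped at $\tau$.

*The photon number.* The martingale part of $e^tm$ has quadratic variation $O(n\int w/u)=O(n)$. Its drift vanishes for (3). For (2), the total drift is $O(g)$, and
$$g=16\,\chi^2n\,g^{-1/2}\cdot ng^{-1/2}$$
is a small fraction of $ng^{-1/2}$. By Doob's inequality, the first exit in (9) has probability $O(g/n)=O(\chi)$.

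*The phase.* Itô's formula gives
$$d(ne^{2i\theta}/m)=-ig\,dJ+O(1+w^2/n)\,dt+O(w/\sqrt n)\,d\nu,$$
with constants independent of $C_J$. Thus $g|J|$ is bounded by a constant $C'$ plus the modulus of a martingale with quadratic variation $O(\chi)$. With $C_J=C'+1$, the second exit has probability $O(\chi)$.

*Averaging.* We have $\kappa(\theta,z)=w+\operatorname{Re}(\dot JF)$, where $F=(1-z)(1+z^*)/(2u)$. Since $|\dot z|\lesssim g$ and $|\dot u|\le uw$,
$$|F|\lesssim w,\qquad|\dot F|\lesssim gw/u+w^2.$$
Integration by parts, with (8) and $|J|\lesssim1/g$, shows that $\int_{t_1}^{t_2}\dot JF\,dt=O(1)$. By (5), $\kappa(\theta,Z)\ge\kappa(\theta,z)/3$. This proves (11).

*The covariance.* Put $z^\sharp=z+\frac12J(1-z)^2$. Then $|z^\sharp-z|\lesssim|z|^2/g$, which is both $O(1)$ and $O(ug^{-1/3})$. Its residual is
$$\dot z^\sharp-R(m,\theta,z^\sharp)=J(z-1)\dot z-4i\chi(m-n_t)+R(m,\theta,z)-R(m,\theta,z^\sharp)=O(\sqrt g).$$
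By (10), both filters have the form
$$dZ=R\,dt+O(u\rho)\,dt+O(u\sqrt\rho)\,d\nu.$$
The first and second derivatives of $\Delta$ at $(Z,z^\sharp)$ are $O(u^{-1})$ and $O(u^{-2})$. Thus (7) and Itô's formula give
$$d\Delta(Z,z^\sharp)\le[-\kappa\Delta(Z,z^\sharp)+C\sqrt g/u+C\rho]\,dt+dM,$$
where $M$ is a martingale with quadratic variation $O(\eta)$.

Apply variation of constants. Times before $g^{-1/2}$ contribute at most
$$C\sqrt g\int_0^\infty\frac{dt}{1+g^2t^3}\lesssim g^{-1/6}$$
through the term $\sqrt g/u$. Later times contribute $O(g^{-1/2})$, by (11). Since $\kappa\ge0$, integration by parts bounds the contribution of $M$ by $2\sup|M|$. Replacing $z^\sharp$ by $z$ costs $O(g^{-1/3})$, so
$$\sup_{t\le\tau}\Delta(Z,z)\le C(g^{-1/6}+\eta)+2\sup|M|.$$
Doob's inequality completes the proof. ∎

### 3.3. Convergence analysis

The vector $\Psi=\check\psi/\mathcal L$ satisfies
$$d\Psi=\mathcal A\Psi\,dt+c\Psi\,d\nu,\qquad\mathcal A=-iH+\tfrac12(\beta^*c-\beta c^\dagger)-\tfrac12c^\dagger c.$$
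At stopping times up to $\tau$, the density of $\mathbb P$ with respect to $\mathbb Q$ is $\|\Psi\|^2$.

If $d\phi_k=X_kdt+Y_kd\nu$, then
$$d\langle\phi_k,\Psi\rangle=\langle D_k,\Psi\rangle dt+\langle S_k,\Psi\rangle d\nu,\tag{12}$$
where
$$D_k=X_k+\mathcal A^\dagger\phi_k+c^\dagger Y_k,\qquad S_k=Y_k+c^\dagger\phi_k.$$

**Lemma 3.3.** *For either filter there are vectors $\phi_k$, with $\phi_0$ proportional to the filter's state, such that for $k\le3$ and up to $\tau$,*
$$\begin{aligned}
S_k&=\ell^*\sqrt{k+1}\,\phi_{k+1}+O(\sqrt\rho),\\
D_k&=k(i\omega-\kappa/2)\phi_k+O(\sqrt{w\rho}+\rho),\\
D_0&=O(\sqrt{w\rho})\,\phi_1+O(\sqrt{w\rho})\,\phi_3+O(\rho).
\end{aligned}\tag{13}$$
*Here $|\ell|^2=\kappa$ and $\omega$ is real. The Gram matrix of $\phi_0,\dots,\phi_3$ is $I+O(\eta)$, and $\|\phi_0-\Psi\|^2\lesssim\eta$ at time zero.*

*Proof.* **Quantum EKF.** Use the basis of Lemma 2.1 for the linearized system, with $c_1=c$. Then $\mathcal A=\mathcal A_0-iH'$, where $H'$ has Weyl symbol
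$$\chi\sqrt{2m}\,x(x^2+p^2)+\tfrac14\chi(x^2+p^2)^2.$$
As combinations of $b$ and $b^\dagger$, the operators $x$ and $p$ have coefficients $O(u^{-1/2})$ and $O(\sqrt w)$.

The cubic term therefore has coefficients $O(\chi w\sqrt{n/u})=O(\sqrt{w\rho})$. It is odd, so it maps $\phi_0$ into the span of $\phi_1$ and $\phi_3$. The quartic term has coefficients $O(\chi w^2)$, and $2\chi w^2\le w^4/n+\chi^2n\lesssim\rho$. This proves (13). The basis is orthonormal, and initially $\phi_0=\Psi$.

**Number-phase filter.** Regard $j$ as a real variable, and put
$$\xi=j-m,\qquad\Phi=-i\partial_j-\theta,\qquad\sigma=(\operatorname{Re}\Omega)^{-1/2},\qquad\delta=\sqrt{w/n}.$$
With $h_k$ the Hermite functions, define, up to a common phase,
$$\phi_k(j)=\sigma^{-1/2}e^{i\theta j-i(\operatorname{Im}\Omega)\xi^2/2}\,h_k(\xi/\sigma).$$
The required Fock vectors are the restrictions to $j=0,1,2,\dots$. Restriction intertwines $a$ and $a^\dagger$ with
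$$\beta e^{i\Phi}(1+\xi/m)_+^{1/2}\qquad\text{and}\qquad\beta^*(1+\xi/m)_+^{1/2}e^{-i\Phi}.$$
By (10), $\xi/m$ and $\Phi$ are combinations of $b,b^\dagger$ with coefficients $O(\delta)$. Also $\sigma^{-1}\lesssim\delta\lesssim\sqrt\chi$.

Call a function $O(B)$ if, for each $l$, it is bounded by $C_lB\sigma^{-1/2}(1+|\xi|/\sigma)^{-l}$. Its restriction then has norm $O(B)$. The operators $c$ and $c^\dagger$ map it to a function that is $O(\sqrt nB)$.

The function $(1+\lambda)_+^{1/2}$ differs from its cubic Taylor polynomial by at most $C\lambda^4$ on all of $\mathbb R$. Also $e^{i\lambda\Phi}$ is a translation times a phase, so Taylor's formula with integral remainder applies to it pointwise. On each $\phi_k$ we obtain
$$c=c_1+c_2+c_3+O(\sqrt n\delta^4),\tag{14}$$
and the corresponding expansion of $c^\dagger$. Here $c_l$ is homogeneous of degree $l$ in $b,b^\dagger$, with coefficients $O(\sqrt n\delta^l)$. Explicitly,
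$$c_1=\beta\Big(i\Phi+\frac{\xi}{2m}\Big),\qquad c_2=\beta\Big(-\frac{\Phi^2}2+\frac{i\Phi\xi}{2m}-\frac{\xi^2}{8m^2}\Big).$$

The terms of $\mathcal A$ of degree at most two form $\mathcal A_0=-iH_0-\frac12c_1^\dagger c_1$, with
$$H_0=\chi j(j-1)-m\Phi-\tfrac14(\xi\Phi+\Phi\xi).$$
Consider the equation $d\phi_0=\mathcal A_0\phi_0dt+c_1\phi_0d\nu$ on $L^2(\mathbb R)$. In $d\log\phi_0$, the coefficient of $\xi^2$ gives (4). The coefficient of $\xi$ gives
$$\Omega\,dm+i\,d\theta=-[m\Omega+i\chi(2m-1)]dt+\frac{e^{i\theta}(1-Z)}{2\sqrt m}d\nu,$$
which holds by (3). The constant term is matched by the normalization and the choice of common phase. Hence Lemma 2.1 applies. In particular, $Y_k=(\ell^*b^\dagger-c_1^\dagger)\phi_k$.

By (14), the correction to $S_k$ is $O(\sqrt n\delta^2)=O(\sqrt\rho)$. The correction to $D_k$ is
$$\Big[\tfrac12(\beta c_3^\dagger-\beta^*c_3)-\tfrac12(c_1^\dagger c_2+c_2^\dagger c_1)+c_2^\dagger(\ell^*b^\dagger-c_1^\dagger)\Big]\phi_k+O(n\delta^4).$$
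The bracket is an odd cubic polynomial with coefficients $O(n\delta^3)=O(\sqrt{w\rho})$, and $n\delta^4=\rho$. This proves (13).

The midpoint rule and the Gaussian tail at $j<0$ give a Gram matrix $I+O(\delta^2)$. At time zero $c_1\phi_0=0$, so $\|c\phi_0\|^2\lesssim1/n\le\chi$. The operator $c^\dagger c$ has the initial coherent state as its ground state and has gap one. A suitable initial phase therefore gives the last assertion. ∎

For a pure Gaussian filter, the Lyapunov operator $(\mathbf x-\hat{\mathbf x})^\top\mathbf P^{-1}(\mathbf x-\hat{\mathbf x})$ of [2] equals $4b^\dagger b+2$. The next proof uses only its lowest four levels. Their weights vary in time because $\kappa$ becomes small twice in each rotation.

**Proposition 3.1.** *For either filter and every $t\le T$,*
$$\mathbb E_{\mathbb Q}\|(\Psi-\phi_0)_{t\wedge\tau}\|^2\lesssim\eta.$$

*Proof.* Let $\dot\varpi=w-\kappa(\varpi-2)$ with $\varpi_0=2$. By (11), $2\le\varpi\le C$. Thus $\lambda=1-1/\varpi$ lies in $[\frac12,1)$, and
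$$\dot\lambda+\kappa(1-\lambda)=\frac{w+2\kappa}{\varpi^2}\ge C^{-1}w.$$
Put $f_k=\langle\phi_k,\Psi\rangle$ and
$$\mathcal V=2\operatorname{Re}f_0+\sum_{k=0}^3\lambda^k|f_k|^2.$$
Use (12) and (13), and discard the nonnegative term $\lambda^3|\langle S_3,\Psi\rangle|^2$. The drift of $\mathcal V$ is at least
$$[\dot\lambda+\kappa(1-\lambda)]\sum_{k=1}^3k\lambda^{k-1}|f_k|^2-C\sqrt{w\rho}\,(1+\|\Psi\|)\sum_{k=1}^3|f_k|-C\rho(1+\|\Psi\|^2).$$
Completing the squares bounds this below by $-C\rho(1+\|\Psi\|^2)$.

Stop additionally when $\|\Psi\|$ reaches a fixed large value. Since $\mathbb E_{\mathbb Q}\|\Psi\|^2=1$ and $\mathcal V_0\ge3-C\eta$, we get $\mathbb E_{\mathbb Q}\mathcal V\ge3-C\eta$ at the stopped time. The Gram estimate gives
$$\mathcal V\le2\operatorname{Re}f_0+(1+C\eta)\|\Psi\|^2.$$
Hence $\mathbb E_{\mathbb Q}\operatorname{Re}f_0\ge1-C\eta$, which gives the required bound. Fatou's lemma removes the additional stopping. ∎

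*Proof of Theorem 3.2 and of the upper bound in Theorem 3.1(i).* We have $\|\Psi\|^2\le2\|\Psi-\phi_0\|^2+2\|\phi_0\|^2$. Thus every event $A$ determined by time $\tau$ satisfies
$$\mathbb P(A)\lesssim\eta+\mathbb Q(A).\tag{15}$$
In particular, $\mathbb P(\mathcal E)\lesssim\eta$. Moreover,
$$\|\Psi\|^2\,\mathcal I(\phi_0,\Psi)\le\|\Psi-\phi_0\|^2.$$
By Proposition 3.1, the physical mean infidelity at $t\wedge\tau$ is $O(\eta)$. Adding $\mathbb P(\mathcal E)$ proves both bounds. ∎

### 3.4. Cubic phase states and the lower bounds

From now on, $m,\theta,Z,\nu,\tau,\mathcal E$ and $\mathbb Q$ refer to the number-phase filter.

**Lemma 3.4.** *Up to $\tau$, there is a Gaussian unitary $U_t$ with $U_t|0\rangle=G(m,\theta,Z)$ such that*
$$\mathcal I(U_t\Gamma(\varepsilon_t),\phi_t)\lesssim\frac{w^2}{nu}+\frac{w^5}{n^3},\qquad\varepsilon_t=\frac{P_{22}(Z)^{3/2}}{3\sqrt m}.\tag{16}$$

*Proof.* Since rotations fix the vacuum, we may choose $U_t$ so that $U_t^\dagger pU_t=\sqrt{2P_{22}}\,q$. Then
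$$U_t\Gamma(\varepsilon_t)=\exp\!\Big(\frac{ip^3}{6\sqrt{2m}}\Big)G(m,\theta,Z).$$
This vector is the vacuum of the annihilation operator
$$b'=\frac1{\sqrt{2\operatorname{Re}Z}}\Big[Z\Big(x+\frac{p^2}{2\sqrt{2m}}\Big)+ip\Big].$$
Its infidelity with $\phi_0$ is therefore at most $\|b'\phi_0\|^2/\|\phi_0\|^2$.

Put $x_1=\xi/\sqrt{2m}$ and $p_1=\sqrt{2m}\,\Phi$, so that $(Zx_1+ip_1)\phi_0=0$. The exact identity $N=m+\sqrt{2m}\,x+\frac12(x^2+p^2-1)$ gives
$$\sqrt{2\operatorname{Re}Z}\;b'\phi_0=-\frac{Z}{2\sqrt{2m}}(x^2-1)\phi_0+i(p-p_1)\phi_0.$$
By (14), $\|(p-p_1)\phi_0\|\lesssim w/\sqrt n$. The coefficients of $x_1$ are $O(u^{-1/2})$, so two applications of (14) give $\|x^2\phi_0\|\lesssim1+w^2/n$. Hence
$$\|b'\phi_0\|^2\lesssim\frac wn\Big(1+\frac{w^2}n\Big)^2+\frac{w^2}{nu}.$$
Since $u\le2w$, this proves (16). ∎

*Proof of Theorem 3.3.* In case (i), $u\asymp w\asymp\sqrt g$. In case (ii), with $r$ fixed, $u$ is of order one and $w$ is of order $g^{2/3}$. In both cases the error in (16) tends to zero, and Theorem 3.2 gives the convergence of the states.

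By Lemma 3.2 and (15), $m/n_t\to1$ and $P_{22}(Z)/P_{22}(z)\to1$ in $\mathbb P$-probability. Lemma 3.1 then gives the stated values of $\bar\varepsilon$. ∎

The assertions about $\mathcal N$ in Theorem 3.1(ii) follow from Theorem 3.3(i) and Lemma 2.2.

*Proof of the lower bound in Theorem 3.1(i).* Let $\mu=\min\{1,\chi^2n\}$, and take $t=\min\{g^{-2/3},n^{1/6}/g\}$. Then $u\asymp1$ and $w\asymp\min\{g^{2/3},n^{1/3}\}$. Outside $\mathcal E$, we have $\varepsilon_t^2\asymp w^3/n\asymp\mu$, and the error in (16) is $O(\mu/w)$.

Lemma 2.2, Theorem 3.2 and the triangle inequality for $\sqrt{\mathcal I}$ give
$$\mu\lesssim\mathbb E\,\mathcal N(\psi_t)+\chi+\mu/w.$$
Both $\chi/\mu=\max\{\chi,4/g\}$ and $1/w$ are small under Assumption 2.1. The last two terms can therefore be absorbed. ∎

### 3.5. Recovery of the quantum EKF after the transient

It remains to prove the first assertion of Theorem 3.1(ii). When $\chi^2n$ is large, the states of the two filters separate during the transient. We show that their parameters nevertheless stay close enough for the states to meet again.

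Put $L=\log n$ and $e_t=g\sqrt{s_t/n}$. Then
$$2\sqrt\chi\le e_t\lesssim(\chi^3n)^{1/4},$$
so the hypothesis gives $L^4\sup_te_t\to0$. In particular, $L^4\chi=o(e_t)$ and $L^8\chi\to0$.

Use hats for the quantum EKF and tildes for differences, as in $\tilde m=\hat m-m$. Let $\tau'\le\tau$ be the first time that equality holds in one of
$$|\tilde Z|\le L^2e_t|z|,\qquad|\operatorname{Re}\tilde Z|\le L^2e_tu,\qquad|\tilde\theta|+|z||\tilde m|/n\le L^4\chi,\tag{17}$$
or $\tau$ if there is none. Up to $\tau'$, the hatted variables also satisfy (10), and
$$d\hat\nu-d\nu=\Big[-\frac{\cos\theta}{\sqrt m}\,\tilde m+2\sqrt m\sin\theta\,\tilde\theta+O(\sqrt nL^8\chi^2)\Big]dt=O(s^{-1/2})\,dt.\tag{18}$$

Say that $f\,dt+h\,d\nu$ has *size* $(B,B')$ if
$$s|f|+\sqrt s\,|h|\lesssim B,\qquad s|\operatorname{Re}f|+\sqrt s\,|\operatorname{Re}h|\lesssim B'.$$
By (18), replacing $d\nu$ by $d\hat\nu$ preserves the size. Finally, put
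$$\Theta=(1-Z)(1-e^{2i\theta})=\partial_ZR+1.$$

**Lemma 3.5.** *Let $B,B'$ be deterministic nondecreasing functions of $s$ that grow by at most a constant factor when $s$ doubles. Let $A$ be $\Theta-1$ or $\Theta/2$. Suppose that $\Xi_0=0$ and that $d\Xi-A\Xi\,dt$ has size $(B,B')$ up to $\tau'$. Then, with $\mathbb Q$-probability tending to one,*
$$|\Xi|\lesssim LB,\qquad|\operatorname{Re}\Xi|\lesssim L(B'+gs^2B)\qquad\text{on }[0,\tau'].$$

*Proof.* Since $|A|\lesssim gs\lesssim\sqrt g$, the propagator $\exp\int A$ and its inverse are bounded on intervals of length $g^{-1/2}$.

For $t\le g^{-1/2}$, use variation of constants and $\int_0^tdt'/s\lesssim L$. The drift contributes $O(LB)$. The martingale has quadratic variation $O(LB^2)$. By the exponential martingale inequality, its running maximum at a given time is $O(LB)$ outside an event of probability $O(1/n)$. Applying this at the $O(L)$ times where $s$ doubles, and at the endpoint, gives the first bound.

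Now integrate the real part of the equation directly. The forcing contributes $O(LB')$ by the same argument, and $\int_0^t|A\Xi|\,dt'\lesssim Lgs^2B$. This gives the second bound.

By (4) and (6),
$$\operatorname{Re}\Theta=\frac{d}{dt}\log\operatorname{Re}\Omega-\kappa.$$
After time $g^{-1/2}$, we have $\operatorname{Re}\Omega\asymp\sqrt g/n$. By (11), the propagator from $t_1$ to $t_2$ is then $O(e^{-\sqrt g(t_2-t_1)/C})$.

Divide the remaining time into $O(\sqrt g)$ intervals of length $g^{-1/2}$. The forcing on each contributes $O(LB)$ outside an event of probability $O(1/n)$, and these contributions sum geometrically. The second bound follows from the first, because now $gs^2\asymp1$. The total exceptional probability is $O((L+\sqrt g)/n)$. ∎

*Completion of the proof of Theorem 3.1.* We use $sw\lesssim1$ and $s|z|^2\lesssim u$ repeatedly.

**The covariances.** We claim that $d\tilde Z-(\Theta-1)\tilde Z\,dt$ has size $(e_t|z|,e_tu)$. Subtracting (3) from (2) leaves three kinds of terms.

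1. The remainder of $R$ is $4i\chi\tilde m+O(|\tilde Z|^2+|z|^2|\tilde\theta|)$. After multiplication by $s$, it is $O(uL^4(e_t^2+\chi))=O(e_tu)$.
2. The real differential $d\vartheta$ has size $\sqrt{s/n}\,w\lesssim e_t/|z|$, and $(d\vartheta)^2$ has size $e_t^2/|z|^2$. Their coefficients in (2) are $O(|z|^2)$ and $O(|z|^3)$. The real parts of these coefficients are $O(u|z|)$ and $O(u|z|^2)$.
3. The noise in the last line of (3) is $Z$ times a real differential of size $e_t$.

This proves the claim. Lemma 3.5 gives
$$|\tilde Z|\lesssim Le_t|z|,\qquad|\operatorname{Re}\tilde Z|\lesssim Le_tu.\tag{19}$$

**The means.** Put $\zeta=\Omega\tilde m+i\tilde\theta$. Equations (2)–(4) give the exact identity
$$\begin{aligned}
d\zeta={}&\Big(\frac R{2m}-2i\chi\Big)\tilde m\,dt+\frac{e^{i\theta}(1-Z)}{2\sqrt m}(d\hat\nu-d\nu)+h\,d\hat\nu\\
&+\Big[\frac\Omega4(\hat K_1^2+\hat K_2^2)+i\chi-\frac{i\hat K_1\hat K_2}{4\hat m}\Big]dt,
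\end{aligned}$$
where
$$h=\Omega\big(\sqrt{\hat m}\hat K_1-\sqrt mK_1\big)+\frac i2\Big(\frac{\hat K_2}{\sqrt{\hat m}}-\frac{K_2}{\sqrt m}\Big).$$
By (18), the first two terms sum to $[\frac12\Theta\zeta+O(|z|L^8\chi^2)]\,dt$.

By (17), $|\hat K_1-K_1|\lesssim L^2e_t|z|/u$ and $|\hat K_2-K_2|\lesssim L^2e_tw$. Hence
$$\sqrt s\,|h|\lesssim L^2e_tw\sqrt{s/n}\lesssim L^2\chi,\qquad\sqrt s\,|\operatorname{Re}h|\lesssim L^2e_t|z|\sqrt{s/n}\lesssim L^2\chi gs^2.$$
After multiplication by $s$, the last bracket is $O(s|z|w^2/n+\chi)=O(\chi)$. Its real part is then $O(suw^2/n)=O(\chi gs^2)$.

Thus $d\zeta-\frac12\Theta\zeta\,dt$ has size $(L^2\chi,L^2\chi gs^2)$. Lemma 3.5 gives
$$|\zeta|\lesssim L^3\chi,\qquad|\operatorname{Re}\zeta|\lesssim L^3\chi gs^2\lesssim L^3\chi u/|z|.$$
Since $\operatorname{Re}\zeta=\tilde m\operatorname{Re}Z/(2m)$, it follows that
$$|\tilde\theta|+|z||\tilde m|/n\lesssim L^3\chi.\tag{20}$$

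For large $n$, (19) and (20) strictly improve (17). By continuity, $\tau'=\tau$ with $\mathbb Q$-probability tending to one. By Lemma 3.2 and (15), the bounds (17) hold throughout $[0,T]$ with $\mathbb P$-probability tending to one.

**The states.** Fix $t>0$, so that $u\asymp|z|\asymp\sqrt g$. Use the canonical coordinates $(g^{1/4}x,g^{-1/4}p)$. In these coordinates $G(m,\theta,Z)$ is centred, and its covariance is bounded with bounded inverse.

The centre of $G_t$ has coordinates
$$O\big(g^{1/4}(|\tilde m|/\sqrt n+\sqrt n\,\tilde\theta^2)\big)\qquad\text{and}\qquad O\big(g^{-1/4}\sqrt n\,|\tilde\theta|\big).$$
Both are $O(L^4e_t)$. Rotation through $\tilde\theta$ has matrix $I+O(\sqrt g|\tilde\theta|)=I+O(L^4e_t^2)$, and $\Delta(\hat Z,Z)\lesssim L^4e_t^2$. The differences of the means and of the covariances therefore tend to zero, so $\mathcal I(G_t,G(m,\theta,Z))\to0$ in probability.

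Since $\chi^3n\to0$, Theorem 3.3(i) and Lemma 3.4 give $\mathcal I(G(m,\theta,Z),\psi_t)\to0$ in probability. The triangle inequality and bounded convergence finish the proof. ∎

## 4. Application Examples

### 4.1. Increasing the photon number as a power of the nonlinearity

Let $n=\chi^{-d}$ with $d>1$, and let $\chi\to0$. The theorems give the following behaviour of the mean infidelity of the quantum EKF.

| Exponent | Supremum over time | At fixed $t>0$ |
|---|---|---|
| $1<d<2$ | of order $\chi^{2-d}$ | tends to $0$ |
| $2\le d<3$ | bounded away from $0$ | tends to $0$ |
| $d=3$ | bounded away from $0$ | bounded away from $0$ |
| $d>3$ | tends to $1$ | tends to $1$ |

The number-phase filter has mean infidelity $O(\chi)$ in every row.

For $d=3$, the cubicity at time $t$ tends to $\frac{2\sqrt2}3e^{-t/4}$. A pure non-Gaussian state has negative Wigner values [12], and trace-norm convergence implies uniform convergence of Wigner functions. The conditional state at time $t$ is therefore Wigner negative with probability tending to one. This requires no postselection, although $\chi/\gamma\to0$.

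### 4.2. A cavity with the parameters of the original example

Each mode in the Kerr example of [2] has $\gamma=32$ and $\chi=0.3\pi$. For one such mode, the two scales are
$$(\gamma/\chi)^2\approx1.2\times10^3,\qquad(\gamma/\chi)^3\approx3.9\times10^4.$$
The transient cubicity in Theorem 3.3(ii) peaks at $r^3=12$, with value
$$\frac{8}{3\sqrt6}\,\frac\chi\gamma\sqrt n\approx1.09\,\frac\chi\gamma\sqrt n.$$
These figures are indicative, since we have not computed $\chi_0$ or $g_0$. Both scales lie far beyond a basis of 32 states, so our results are consistent with the good performance reported in [2].

## 5. Conclusion

For a bright, weakly nonlinear Kerr mode under ideal homodyne detection, the quantum EKF has two thresholds. At $n\sim(\gamma/\chi)^2$ it loses the conditional state during a transient and then recovers. At $n\sim(\gamma/\chi)^3$ the loss persists, and it affects every Gaussian filter. Linearizing in number and phase removes both restrictions.

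The lower bounds concern the state, and do not assert that the estimated mean diverges. For the quantum EKF itself, a logarithmic window just below the second threshold remains open. Driving, coupled modes and inefficient detection are not covered.
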